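# Global Solution of Signomial Programs in Terms of Their Degree of Difficulty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *degree of difficulty* $d$ of a signomial program is its number of terms, less one, less the rank of its exponent matrix. We consider programs with inequality constraints, arbitrary real exponents, and any number of variables, constraints, and negative terms.

When such a program is written as a reversed geometric program, all but at most $d$ of its reversed constraints can be deleted without changing the infimum. It can then be solved globally, up to a relative tolerance $\epsilon$ in the constraints, by at most $(\beta/\epsilon)^{d/2}$ prototype geometric programs, where $\beta$ is an absolute constant. The same number of dual vectors certifies a global lower bound. For rational data of length $N$, including the tolerance, the approximate decision problem is solved both in time $(\beta/\epsilon)^{d/2}N^{O(1)}$ and in time $N^{O(d+1)}$. The factor $1/2$ in the first exponent is optimal under the strong exponential time hypothesis. The order of the second exponent is optimal under the exponential time hypothesis, even with a single two-term reversed constraint.

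## 1. Introduction

In the geometric programming of Duffin, Peterson, and Zener (Ref. 1), the degree of difficulty counts the free variables in the dual program. Since their *prototype* programs are convex after a logarithmic substitution, this number is no serious obstacle to solving them.

Signomial programs are not convex. Following Passy and Wilde (Ref. 2), Duffin and Peterson (Ref. 3) transformed them into *reversed geometric programs* and derived $d$ nonlinear equations for their *equilibrium solutions*. An equilibrium solution may fail to be even locally optimal, and the dual objective function no longer bounds the primal one. This left open how to find and certify the global optimum, and whether $d$ measures the cost of doing so.

The condensation methods of Avriel and Williams (Ref. 4) and Duffin (Ref. 5) are local when reversed constraints are present. Global methods include branch and bound over a box (Ref. 6) and hierarchies of relative entropy relaxations (Ref. 7). We know of no bound on the cost of either in terms of $d$.

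Sharper results concern sparse polynomials. Pébay, Rojas, and Thompson (Ref. 8) optimize efficiently an unconstrained signomial of degree of difficulty zero, and prove NP-hardness when $d$ grows like a power of the number of variables. Related algorithms for $m$ variables and $m+2$ monomials appear in Refs. 9–10. For a fixed excess of monomials over variables, Refs. 11–12 bound numbers of solutions and of connected components.

This paper determines how the cost of approximate global optimization depends on $d$. Section 3 shows that at most $d$ nonconvex degrees of freedom matter, however many reversed constraints there are. Section 4 reduces the program to $(\beta/\epsilon)^{d/2}$ prototype programs, with no constraint qualification and no bounds on the variables or exponents. Section 5 supplies dual certificates and an exact homological duality theorem. Section 6 gives a polynomial-time algorithm for fixed $d$ when the tolerance is written in binary. Section 7 shows that the exponents of both algorithms are optimal under standard complexity hypotheses. Our algorithms allow a tolerance in the constraints and do not decide exact feasibility.

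Several techniques are borrowed. Vavasis (Ref. 13) used a grid on the nonconvex directions of a quadratic program, and the square-root mesh is familiar from polyhedral approximation (Ref. 14). Theorem 5.2 is analogous to the duality for quadratic inequalities in Ref. 15. The description of a critical point by a few multipliers occurs in Refs. 3 and 16. The lower bounds use the splitting of an instance into tables (Ref. 17), and the second one builds on the hardness of a single concave direction (Refs. 18–19).

## 2. Reversed Geometric Programs and Their Degree of Difficulty

We use the notation of Ref. 3, except that we do not change the signs of the exponents in reversed constraints.

**Primal Program $A$.** Find the infimum $M_A$ of $g_0(t)$ over the positive vectors $t\in\mathbb R^m$ that satisfy
$$g_k(t)\le 1,\quad k\in P,\qquad\qquad g_k(t)\ge 1,\quad k\in R.$$
Here,
$$g_k(t)=\sum_{i\in[k]}u_i(t),\qquad u_i(t)=c_i\,t_1^{a_{i1}}\cdots t_m^{a_{im}},\qquad c_i>0,$$
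and the blocks $[k]$ partition $\{1,\dots,n\}$.

We write $a_i$ for the exponent vector of $u_i$, and $[K]$ for the union of the blocks $[k]$, $k\in K$. An inconsistent program has infimum $+\infty$. A one-term reversed constraint becomes a prototype constraint on taking reciprocals, so we assume that every reversed constraint has at least two terms. Put
$$d=\max\{0,\ n-1-\operatorname{rank}[a_{ij}]\},\qquad \rho(K)=\sum_{k\in K}\bigl(|[k]|-1\bigr)\quad\text{for } K\subseteq R.$$
The linear relations among any subfamily of the $a_i$ form a space of dimension at most $d+1$.

The transformations of Ref. 3 bring a signomial program into this form without increasing $d$. In a constraint $f(t)\le\sigma$, with $\sigma\in\{-1,0,1\}$, the terms are rearranged so that both sides are posynomials, and a new variable $s$ is inserted between the sides. If $\sigma\neq0$, this adds the term $s^{-1}$ and raises the rank by one. If $\sigma=0$, it adds no term and does not lower the rank. A signomial objective $f_0$ is replaced by $t_0^{\pm1}$ with the constraint $t_0^{-1}f_0\le\pm1$, both signs being tried. This also adds one term and raises the rank by one. An equation is counted as two inequalities.

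For statements about running time, we use the following problem.

**Gap Problem $G$.** The input is a program $A$ with rational data, together with rational numbers $E>0$ and $\epsilon\in(0,1]$. Answer *yes* if some feasible $t$ has $g_0(t)\le E$. Answer *no* if no $t$ satisfies
$$g_0(t)\le e^{\epsilon}E,\qquad g_k(t)\le e^{\epsilon}\ \ (k\in P),\qquad g_k(t)\ge e^{-\epsilon}\ \ (k\in R).\tag{1}$$
In the remaining cases, either answer is allowed.

The binary length of the whole input is denoted by $N$, and time means bit operations. A number is *moderate* if its absolute value is at most $2^{N^{O(1)}}$, with an absolute constant in the exponent.

## 3. The Core of a Reversed Geometric Program

The number $\rho(R)$ can be arbitrarily large even when $d=0$. The following theorem shows that the excess is harmless.

**Theorem 3.1.** There are a set $C\subseteq R$ and a vector $\zeta\in\mathbb R^m$, independent of the coefficients, such that:

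(i) $\rho(C)\le d$;

(ii) $a_i\cdot\zeta=0$ for every $i\in[0]\cup[P]\cup[C]$;

(iii) every block $[k]$ with $k\in R\setminus C$ contains an $i$ with $a_i\cdot\zeta>0$.

They are found by linear algebra, in polynomial time if the exponents are rational.

**Proof.** Let $\bar a_k=\sum_{i\in[k]}a_i$. Start with $C=R$, and let $\mathcal L$ be the list consisting of the $a_i$, $i\in[0]\cup[P]$, and the $\bar a_k$, $k\in C$.

Suppose that some vector $z$ is orthogonal to $\mathcal L$ but not to every $a_i$, $i\in[C]$. In each block of $C$ the numbers $a_i\cdot z$ sum to zero, so either all vanish or one is positive. Remove from $C$ the blocks of the second kind, record $z$, and repeat.

When this process stops, $\mathcal L$ spans every $a_i$ with $i\in J=[0]\cup[P]\cup[C]$. The list has $|J|-\rho(C)$ members. If it is linearly dependent, the $a_i$, $i\in J$, satisfy at least $\rho(C)+1$ independent relations, and hence $\rho(C)\le d$. If it is independent, choose $z$ with $a_i\cdot z=0$ on $[0]\cup[P]$ and $\bar a_k\cdot z=1$ on $C$. Record this $z$ and remove all remaining blocks of $C$. In either case (i) holds.

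Let $z^1,z^2,\dots$ be the recorded vectors in order, and put $\zeta=\sum_j\eta^jz^j$. Each $z^j$ is orthogonal to the exponent vectors of all terms that survive step $j$, which gives (ii). A block removed at step $j$ contains an $i$ with $a_i\cdot z^j>0$ and $a_i\cdot z^l=0$ for $l<j$. Thus (iii) holds for small $\eta>0$. For rational exponents, each $z^j$ solves a linear system in the original data, so the $z^j$ and $\eta$ can be taken of polynomial length. ∎

We call $C$ the *core*. Deleting the reversed constraints outside $C$ gives the *core program*.

**Corollary 3.1.** For every choice of coefficients, program $A$ and its core program attain the same objective values. In particular, if $d=0$, all reversed constraints can be deleted.

Indeed, replacing each $t_j$ by $t_je^{\tau\zeta_j}$ changes no term of the core program, while every deleted posynomial tends to infinity with $\tau$. We call this operation, with $\tau$ sufficiently large, the *shift*.

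The bound (i) is sharp. The program that minimizes $t_0^2+\cdots+t_d^2$ subject to $t_0+\cdots+t_d\ge1$ has degree of difficulty $d$, and its constraint cannot be deleted.

## 4. Global Solution by Prototype Programs

For a probability vector $w$ on a block $[k]$, the *condensation* of $g_k$ is the monomial
$$\hat g_k(t;w)=\prod_{i\in[k],\ w_i>0}\bigl(u_i(t)/w_i\bigr)^{w_i}.$$
With $p_i=u_i(t)/g_k(t)$ and $0\log0=0$, we have
$$\log g_k(t)-\log\hat g_k(t;w)=\sum_{i\in[k]} w_i\log(w_i/p_i)\ge0.\tag{2}$$
The next lemma provides few weights that make this difference small for every $t$.

**Lemma 4.1.** There is an absolute constant $\beta$ with the following property. For $s\ge2$ and $0<\epsilon\le1$, there is a set of at most $(\beta/\epsilon)^{(s-1)/2}$ rational probability vectors in $\mathbb R^s$ such that every positive probability vector $p$ satisfies $\sum w_i\log(w_i/p_i)\le\epsilon$ for some $w$ in the set. The set can be listed in time polynomial in $s$ and $\log(1/\epsilon)$ per member.

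**Proof.** Let $q=\lceil4\sqrt{s/\epsilon}\,\rceil$. Take the vectors $w_i=x_i^2/\|x\|^2$, where $x$ runs over the nonnegative integer vectors with $q-\sqrt s\le\|x\|\le q$.

Given $p$, choose $x_i=\lfloor q\sqrt{p_i}\rfloor$, which defines such a vector. Put $y_i=x_i^2/q^2$ and $Y=\sum y_i$. Then $0\le p_i-y_i\le2\sqrt{p_i}/q$ and $Y\ge(3/4)^2$. The sum $\sum(y_i-\theta p_i)^2/p_i$ is least at $\theta=Y$. Using $\log r\le r-1$, we obtain
$$\sum w_i\log\frac{w_i}{p_i}\le\sum\frac{(w_i-p_i)^2}{p_i}\le\frac1{Y^2}\sum\frac{(y_i-p_i)^2}{p_i}\le\frac{4s}{q^2Y^2}\le\epsilon.$$

The disjoint cubes $x+[0,1)^s$ lie between the spheres of radii $q\pm\sqrt s$, and $q+\sqrt s\le6\sqrt{s/\epsilon}$. The unit ball has volume at most $(2\pi e/s)^{s/2}$. Hence the number of cubes is at most
$$2s\,(2\pi e)^{s/2}\,6^{s-1}\,\epsilon^{-(s-1)/2},$$
which has the required form. Finally, every choice of the first $s-1$ coordinates with norm at most $q$ extends to an admissible $x$, so coordinatewise enumeration has the stated cost. ∎

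Let $W$ be the product of these sets over the blocks of the core. Theorem 3.1 gives
$$|W|\le(\beta/\epsilon)^{d/2}.$$
For $w\in W$, let $A(w)$ be the prototype program that minimizes $g_0(t)$ subject to
$$g_k(t)\le1\ \ (k\in P),\qquad \hat g_k(t;w)\ge e^{-\epsilon}\ \ (k\in C).$$
Denote its infimum by $M(w)$. Let $M_A(\epsilon)$ be the infimum of program $A$ when its core constraints, at most $d$ in number, are weakened to $g_k\ge e^{-\epsilon}$ and all other constraints are kept.

**Theorem 4.1.** For every program $A$, with arbitrary real exponents and positive coefficients,
$$M_A(\epsilon)\le\min_{w\in W}M(w)\le M_A.$$
Every feasible solution to $A$ is feasible for some $A(w)$. Every feasible solution to any $A(w)$ becomes, after the shift, a feasible solution to the weakened program with the same objective value.

**Proof.** If $t$ is feasible for $A$, then (2) and Lemma 4.1 give a $w\in W$ with $\hat g_k(t;w)\ge e^{-\epsilon}g_k(t)\ge e^{-\epsilon}$ for all $k\in C$. Conversely, if $t$ is feasible for $A(w)$, then (2) gives $g_k(t)\ge e^{-\epsilon}$ on $C$. The shift enforces the remaining reversed constraints and leaves everything else unchanged. ∎

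To count bit operations, we need a bound on the variables.

**Lemma 4.2.** Let the data be as in problem $G$, and suppose that $A(w)$ has a feasible solution $t$ with $g_0(t)\le E$. Then some $t'$ with moderate $\log t'_j$ satisfies
$$g_0(t')\le e^\epsilon E,\qquad g_k(t')\le e^\epsilon\ \ (k\in P),\qquad \hat g_k(t';w)\ge e^{-\epsilon}\ \ (k\in C).$$

**Proof.** The monomials $u_i/E$ for $i\in[0]$, $u_i$ for $i\in[P]$, and $e^{-\epsilon}/\hat g_k$ for $k\in C$ are at most $1$ at $t$. Require those with value at least $\epsilon/n$ to keep their values at $t'$, and the others to remain at most $\epsilon/n$. These requirements imply the stated inequalities. They form a consistent linear system in $\log t'$, with a rational matrix of polynomial length and moderate right-hand sides. Cramer's rule, applied to a minimal face, gives a moderate solution. ∎

**Theorem 4.2.** For a suitable absolute constant $\beta$, problem $G$ can be solved in time $(\beta/\epsilon)^{d/2}N^{O(1)}$.

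**Proof.** Construct $W$ with $\eta=\epsilon/4$ in place of $\epsilon$. For each $w$, the function
$$\max\{\log(g_0/E),\ \log g_k\ (k\in P),\ -\log\hat g_k\ (k\in C)\}$$
is convex in $\log t$ and has a moderate Lipschitz constant. The ellipsoid method (Ref. 20) finds its minimum over the box of Lemma 4.2 to within $\eta$ in polynomial time. Answer yes exactly when some computed minimum is at most $2\eta$.

If the required answer is yes, Theorem 4.1 and Lemma 4.2 show that some true minimum is at most $\eta$. If the algorithm answers yes, some true minimum is at most $3\eta$, and the shift produces a solution to (1). ∎

## 5. Duality

For $\delta\ge0$ in $\mathbb R^n$, put $\lambda_k=\sum_{i\in[k]}\delta_i$ and
$$V(\delta)=\sum_{k\in\{0\}\cup P}\ \sum_{i\in[k]}\delta_i\log\frac{c_i\lambda_k}{\delta_i}\ -\ \sum_{k\in R}\ \sum_{i\in[k]}\delta_i\log\frac{c_i\lambda_k}{\delta_i}.$$
This is the positively homogeneous extension of the logarithm of the dual objective function in Ref. 3. In our notation, the orthogonality conditions are
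$$\sum_{i\in[0]\cup[P]}\delta_ia_i=\sum_{i\in[R]}\delta_ia_i.\tag{3}$$

Let $w$ consist of a probability vector on each block of a set $K\subseteq R$. Let $\Delta(w)$ be the set of probability vectors $\delta$ that vanish on $[R\setminus K]$ and satisfy $\delta_i=\lambda_kw_i$ for $i\in[k]$, $k\in K$. Let $D(w)$ be the subset on which (3) holds.

**Lemma 5.1.** For $E>0$ and $\epsilon\ge0$,
$$\inf_t\max\{\log(g_0/E),\ \log g_k\ (k\in P),\ -\epsilon-\log\hat g_k\ (k\in K)\}=\max_{\delta\in D(w)}\Bigl[V(\delta)-\lambda_0\log E-\epsilon\sum_{k\in K}\lambda_k\Bigr],$$
where an empty maximum is $-\infty$.

**Proof.** This is prototype duality for the condensed program. By (2), the inner maximum on the left equals the maximum over $\Delta(w)$ of the bracket on the right plus
$$\Bigl(\sum_{[0]\cup[P]}\delta_ia_i-\sum_{[R]}\delta_ia_i\Bigr)\cdot\log t.$$
The set $\Delta(w)$ is compact and convex. The function $V$ is continuous and concave on it, because the reversed part of $V$ is linear there. The minimax theorem lets us take the infimum over $t$ first, which imposes (3). ∎

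A single dual vector need not bound a reversed program from below. One vector for each member of $W$ does.

**Theorem 5.1.** Suppose that for every $w\in W$ some $\delta\in D(w)$ satisfies
$$V(\delta)>\lambda_0\log E+\epsilon\sum_{k\in C}\lambda_k.$$
Then $g_0(t)>E$ for every feasible solution to $A$. Conversely, such vectors, at most $(\beta/\epsilon)^{d/2}$ in number, exist whenever (1) has no solution with $2\epsilon$ in place of $\epsilon$.

**Proof.** Apply Lemma 5.1 with $K=C$. If the vectors exist, no $A(w)$ has a feasible solution with $g_0\le E$, and Theorem 4.1 gives the bound. If there is no such vector for some $w$, the infimum in the lemma is nonpositive. A point where the inner maximum is at most $\epsilon$ then satisfies (1), with tolerance $2\epsilon$, after the shift. ∎

There is also an exact theorem. Let $\rho=\rho(R)$, and let $\Omega\cong\mathbb R^\rho$ be the product of the open probability simplices on the blocks of $R$. Define
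$$S_E=\{t:\ g_0<E,\ \ g_k<1\ (k\in P),\ \ g_k>1\ (k\in R)\},$$
$$Z_E=\{(\delta,w):\ w\in\Omega,\ \ \delta\in D(w),\ \ V(\delta)\ge\lambda_0\log E\}.$$
We use reduced singular homology and Čech cohomology with compact supports, both with integer coefficients.

**Theorem 5.2.** For every $E>0$ and every $j\ge-1$,
$$\tilde H_j(S_E)\cong H_c^{\rho-1-j}(Z_E).$$
In particular, $g_0\ge E$ at all strictly feasible solutions iff $H_c^\rho(Z_E)\ne0$.

**Proof.** Let $O$ be the open set of pairs $(\log t,w)\in\mathbb R^m\times\Omega$ at which $g_0<E$, $g_k<1$ on $P$, and $\hat g_k>1$ on $R$. Both coordinate projections of $O$ have convex fibers. Each therefore has a continuous section over its image, by a partition of unity, and is a homotopy equivalence onto that image, by linear contraction of the fibers.

By (2), the first image is $\log S_E$. By Lemma 5.1 with $K=R$ and $\epsilon=0$, the second is $\Omega\setminus F$, where $F$ is the projection of $Z_E$. The map $Z_E\to F$ is proper and has nonempty compact convex fibers. Alexander duality and the Vietoris–Begle theorem (Ref. 21), applied to one-point compactifications, give
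$$\tilde H_j(\Omega\setminus F)\cong H_c^{\rho-1-j}(F)\cong H_c^{\rho-1-j}(Z_E).$$
The last assertion is the case $j=-1$, since $\tilde H_{-1}$ is nonzero only for the empty set. ∎

When $R=\varnothing$, the last assertion says that $S_E$ is empty iff $Z_E$ is not. This is the prototype theorem of the alternative.

## 6. Solution to High Accuracy

Theorem 4.2 is not polynomial in $\log(1/\epsilon)$. For that purpose we describe a nearly feasible point by $O(d+1)$ real numbers. We use Renegar's theorem (Ref. 22) in the following form: the solvability of a Boolean combination of $s$ polynomial inequalities of degree at most $q\ge2$ in $r$ real unknowns is decidable in time $(sq)^{O(r)}$ times a polynomial in the lengths of the coefficients and the formula.

**Theorem 6.1.** Problem $G$ can be solved in time $N^{O(d+1)}$.

**Proof.** Because of the shift, it suffices to treat the core program. Replace $g_0$ by $g_0/E$, number the terms $1,\dots,n$, and put $I=[0]\cup[P]$ and $\eta=\epsilon/10$. Note that $|[C]|\le2d$.

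Let the columns of the moderate integer matrix $B$ form a basis of the relations among the $a_i$. There are $D\le d+1$ columns. A vector $x$ has the form $x_i=\log u_i(t)$ iff
$$B^T(x-\log c)=0.\tag{4}$$
Any $D+1$ rows of $B$ satisfy a nonzero integer relation whose coefficients are bounded by a moderate integer $H\ge1$. Put $\xi=1/(4nH)$.

*Step 1: a special solution.* Suppose that the required answer is yes. By Theorem 4.1 and Lemma 4.2, some moderate solution $x'$ to (4) satisfies all constraints within a factor $e^\eta$. Maximize $\sum_{i\in I}\xi^ix_i$ subject to (4) and
$$x_i=x'_i\ \ (i\in[C]),\qquad \log\sum_{i\in[k]}e^{x_i}\le2\eta\ \ (k\in\{0\}\cup P).$$
This convex program attains its maximum, because the weights are positive and each $x_i$ is bounded above. The point $x'$ satisfies its inequalities with slack at least $\eta$. Hence at a maximizer $x$ there are multipliers $y\in\mathbb R^D$ and $\lambda_k\ge0$ with
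$$\delta_i:=\xi^i+(By)_i=\lambda_k\,e^{x_i}\Big/\sum_{l\in[k]}e^{x_l},\qquad i\in[k]\subseteq I.$$
Moreover, $\eta\sum\lambda_k\le\sum_I\xi^i(x_i-x'_i)$, so the $\lambda_k$ are moderate.

Take any $D+1$ indices in $I$, and let $\nu$ be the integer relation among their rows. Then $\sum\nu_i\delta_i=\sum\nu_i\xi^i$. The lowest nonzero power dominates, so this number has absolute value at least $\xi^n/2$. One of these $\delta_i$ is therefore at least $\xi^{n+1}$. Consequently, the set $S=\{i\in I:\delta_i<\xi^{n+1}\}$ has at most $D$ members. For $i\in[k]\setminus S$, with $[k]\subseteq I$, complementary slackness gives
$$x_i=2\eta+\log(\delta_i/\lambda_k),\qquad \lambda_k=\sum_{l\in[k]}\delta_l,\tag{5}$$
and $\lambda_k/\delta_i$ is moderate.

*Step 2: the search.* Let $M$ be a sufficiently large polynomial in $N$, with even values. The Appendix gives a rational function $\operatorname{Log}$, of polynomial degree and coefficient length, that is within $2^{-M}$ of $\log$ on $[2^{-M},1]$. Let $\gamma$ be a rational vector within $2^{-M}$ of $\log c$ in each coordinate.

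For each $S\subseteq I$ with $|S|\le D$, take as unknowns $y$ and the numbers $x_i,p_i$ for $i\in S\cup[C]$. For $i\in I\setminus S$, define $p_i=\delta_i(y)/\lambda_k(y)$ and $x_i=2\eta+\operatorname{Log}p_i$, requiring the denominator to be positive. Test the solvability of the following conditions:

(a) $2^{-M}\le p_i\le1$ on $I$, and $x_i\le3\eta+\operatorname{Log}p_i$ on $S$;

(b) for $i\in[C]$, either $p_i=0$, or $2^{-M}\le p_i\le1$ and $x_i\ge\operatorname{Log}p_i-2\eta$;

(c) $\sum_{[k]}p_i\le1+\eta$ for $k\in\{0\}\cup P$, and $\sum_{[k]}p_i\ge1-\eta$ for $k\in C$;

(d) $\|B^T(x-\gamma)\|_\infty\le2^{-M/2}$.

Answer yes exactly when some test succeeds. There are at most $(n+1)^D$ tests. After denominators are cleared, each has $O(d+1)$ unknowns and polynomial degrees and coefficient lengths. This gives the time bound.

*Step 3: correctness.* The point of Step 1 passes a test. Indeed, use (5) on $I\setminus S$, and put $p_i=\max\{2^{-M},e^{x_i-2\eta}\}$ on $S$. On $[C]$, put $p_i=u_i/g_k$ if this is at least $2^{-M}$, and $p_i=0$ otherwise. For large $M$, conditions (a)–(d) hold.

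Conversely, suppose that a test succeeds. The matrix $B(B^TB)^{-1}$ is moderate, so (d) places $x$ within $\eta$ of a solution to (4) in each coordinate. At the corresponding $t$, conditions (a) and (b) give $u_i\le e^{5\eta}p_i$ on $I$ and $u_i\ge e^{-4\eta}p_i$ on $[C]$. By (c), all constraints hold within a factor $e^{6\eta}\le e^\epsilon$. ∎

## 7. Optimality of the Exponents

We recall two hypotheses on formulas with $\nu$ Boolean variables (Refs. 23–24). The *exponential time hypothesis* (ETH) states that, for some $\theta>0$, 3-SAT cannot be decided in time $O(2^{\theta\nu})$. The *strong exponential time hypothesis* (SETH) states that for every $\theta<1$ there is a $\kappa$ such that $\kappa$-SAT cannot be decided in time $O(2^{\theta\nu})$.

Both reductions use the fact that nonnegative variables cost no degree of difficulty.

**Lemma 7.1.** Let $Q=\{z\ge0:Fz=b\}\subseteq\mathbb R^m$ be defined by $r$ equations. Let the functions
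$$\psi_k(z)=\log_2\sum_{i\in[k]}c_i2^{\ell_i(z)}$$
have $T$ terms in all, where $c_i>0$, the $\ell_i$ are affine, and $|\ell_i|\le2$ on $Q$. Let $0<\epsilon\le1/10$, and let all data be rational. In polynomial time one can construct an instance of problem $G$ with tolerance $\epsilon$, with one reversed constraint for each $\psi_k$, with all other constraints monomial, and with $d=2r+T+1$, such that:

(i) the required answer is yes if some $z\in Q$ has all $\psi_k(z)\ge0$;

(ii) the required answer is no if no $z\in Q$ has all $\psi_k(z)\ge-6\epsilon$.

**Proof.** Homogenize the equations and the $\ell_i$ by a variable $z_0$, and put $t_j=2^{z_j}$. Take $g_0=E=1$. Impose the reversed constraints $\sum_{[k]}c_i2^{\ell_i}\ge1$ and the monomial constraints
$$t_0/2\le1,\qquad 2/t_0\le1,\qquad 2^{-Hz_j}\le1\ \ (j\ge1),\qquad 2^{\pm H(Fz-bz_0)_l}\le1\ \ (l\le r).$$
There are $m+2r+T+3$ terms and the rank is $m+1$, which gives $d$. Assertion (i) follows by taking $z_0=1$.

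Suppose that (1) holds. Then $|z_0-1|\le1.5\epsilon$, and the inequalities defining the cone $\{z\ge0,\ Fz=bz_0\}$ are violated by at most $2\epsilon/H$. The distance to a nonempty rational polyhedron is at most the violation times a constant of polynomial length (Hoffman's bound; see Ref. 25). Thus, for a suitable integer $H$ of polynomial length, we can move into the cone while changing $z_0$ and each $\ell_i$ by at most $\epsilon/2$. Division by the new $z_0$ gives a point of $Q$ and changes each $\ell_i$ by at most $4\epsilon$. At that point all $\psi_k\ge-6\epsilon$. ∎

The first lower bound matches Theorem 4.2.

**Theorem 7.1.** Assume SETH. There are no constants $\alpha<1/2$ and $\gamma$, and no function $f$, for which problem $G$ can be solved in time $f(d)\,\epsilon^{-\alpha d}N^{\gamma}$.

**Proof.** Suppose otherwise, with $\alpha,\gamma\ge0$, and fix $\kappa$. Choose constants $h\ge\kappa$ and $K$, to be specified later. Pad a $\kappa$-SAT formula so that it has $\nu=hKb$ variables, and split them into $h$ equal groups. With $L=2^b$, identify the assignments to one group with the points of the grid $\{0,1/L,\dots,(L-1)/L\}^K$.

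For each of the $r=\binom h\kappa$ sets of $\kappa$ groups, make a *table* of the assignments to these groups that satisfy every clause contained in them. Every clause belongs to some table. Let $Q$ consist of one probability distribution on each table. It is defined by $r$ equations.

The function
$$\Phi(x)=\log_2\frac{1+2^{x_1}+\cdots+2^{x_K}}{K+1}$$
has a positive definite Hessian. Hence there is a $\sigma=\sigma(K)>0$ such that every random vector $x$ in the unit cube satisfies
$$\mathbb E\,\Phi(x)-\Phi(\mathbb Ex)\ge\sigma\,\mathbb E\|x-\mathbb Ex\|^2.\tag{6}$$
Put $\epsilon=\mu L^{-2}$, where $\mu\le1/10$ is a positive rational constant with $28\mu/\sigma<1/(\kappa r)$. On the grid, choose rational values $\tilde\Phi$ with $\Phi-\epsilon\le\tilde\Phi\le\Phi$.

For a given group and a given $z\in Q$, generate a grid point $x$ as follows. Choose uniformly a table containing the group, choose an entry according to $z$, and restrict the entry to the group. Then $X=\mathbb Ex$ and $Y=\mathbb E\tilde\Phi(x)$ are linear in $z$. The function $\psi=\Phi(X)-Y$ has the form required in Lemma 7.1, with $K+1$ terms. Using one such function for each group, we obtain an instance with
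$$d=hK+h+2r+1.$$

If the formula is satisfiable, the point masses at a satisfying assignment make every $\psi\ge0$.

Conversely, suppose that every $\psi\ge-6\epsilon$ at some point of $Q$. By (6), $\mathbb E\|x-X\|^2\le7\epsilon/\sigma$ in each group. Let $x^*$ be a grid point nearest to $X$. All other grid points are at distance at least $1/(2L)$ from $X$, so
$$\Pr(x\ne x^*)\le28\mu/\sigma<1/(\kappa r).$$
A random entry of any one table therefore differs from $x^*$ on a given group with probability less than $1/\kappa$. Some entry thus agrees with the points $x^*$ on all $\kappa$ groups of that table. It follows that these points form a satisfying assignment.

Each table has at most $2^{\kappa\nu/h}$ entries. The supposed algorithm therefore decides $\kappa$-SAT in time $\nu^{O(1)}2^{\theta\nu}$, where
$$\theta=2\alpha\,\frac d{hK}+O\Bigl(\frac{(\gamma+1)\kappa}h\Bigr)$$
and the implied constant in this formula is absolute. Choose $h$ large, and then $K$ large. Since $d/(hK)\to1$, we get $\theta<\alpha+1/2<1$. The bound $\alpha+1/2$ does not depend on $\kappa$, contrary to SETH. ∎

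The second lower bound matches Theorem 6.1, and it needs only the smallest possible reversed constraint.

**Theorem 7.2.** Restrict problem $G$ to programs with one two-term reversed constraint and otherwise only monomial constraints. The restricted problem is NP-hard. Under ETH, it cannot be solved in time $f(d)N^{o(d)}$ for any function $f$.

**Proof.** Consider a subset-sum instance with $\nu$ nonnegative integers, total $U\ge1$, and integer target $b$. After padding with zeros, split the integers into $h$ equal groups. Put $L=2^{\nu/h}$, and list the subset sums of group $j$ as $\sigma_j(s)$, $s=0,\dots,L-1$.

For each $j$, take a probability distribution on the pairs $(s,v)\in\{0,\dots,L-1\}\times\{0,1\}$, with expectation $\mathbb E_j$. Define linear forms by $X_0=Y_0=0$ and
$$X_j=\frac{\mathbb E_js+X_{j-1}/4}{L},\qquad Y_j=\frac{\mathbb E_j(s^2+sv/2)+Y_{j-1}/16}{L^2}.$$
All take values in $[0,1]$. Let $Q$ be defined by the $h$ normalizations and the equations
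$$\mathbb E_jv=X_{j-1}\ \ (1\le j\le h),\qquad \sum_j\mathbb E_j\sigma_j(s)=b.$$
On $Q$ we have
$$L^2(Y_j-X_j^2)=\operatorname{Var}_js+\tfrac12\operatorname{Cov}_j(s,v)+\tfrac1{16}(Y_{j-1}-X_{j-1}^2).\tag{7}$$

If a subset has sum $b$, make each $s$ deterministic accordingly and give $v$ the required mean. Then (7) yields $Y_h=X_h^2$.

Suppose that no subset has sum $b$, and take any point of $Q$. Let $s_j$ be an integer nearest to $\mathbb E_js$. Since $\Pr_j(s\ne s_j)\le4\operatorname{Var}_js$,
$$1\le\Bigl|\sum_j\sigma_j(s_j)-b\Bigr|\le4U\sum_j\operatorname{Var}_js.$$
Two independent samples satisfy $|(s-s')(v-v')|\le(s-s')^2$, so $|\operatorname{Cov}_j(s,v)|\le\operatorname{Var}_js$. Iterating (7) now gives
$$Y_h-X_h^2\ge\gamma,\qquad\text{where }\gamma=(4L)^{-2h}/U.$$

The function $\varphi(x)=\log_2[(2^x+2^{-x})/2]$ equals $(\log2)x^2/2+O(x^4)$ near zero. We can therefore choose rational $\tau,\theta\in(0,1)$, of length $O(\log(1/\gamma))$, with $|\varphi(\tau X)/\theta-X^2|\le\gamma/4$ on $[0,1]$. The two-term function
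$$\psi=\varphi(\tau X_h)-\theta\,(Y_h-\gamma/2)$$
is positive somewhere on $Q$ in the first case, and is at most $-\theta\gamma/4$ throughout $Q$ in the second. Lemma 7.1 with $\epsilon=\theta\gamma/25$ completes the reduction, with $d=4h+5$.

Taking $h=\nu$ gives a polynomial reduction and proves NP-hardness. Under ETH, the sparsification lemma (Ref. 24) and the usual reduction from 3-SAT give a $\theta_0>0$ such that subset sum with $\nu$ integers of $O(\nu)$ bits cannot be solved in time $O(2^{\theta_0\nu})$. For fixed $h$, our instance has $N=(\nu2^{\nu/h})^{O(1)}$, with an absolute constant in the exponent. A running time $f(d)N^{o(d)}$ would violate that bound once $h$ is large. ∎

## 8. Appendix

We construct the function $\operatorname{Log}$ used in Section 6. Let $M\ge2$ and $J=3M$. For $2^{-M}\le p\le1$,
$$\log(p+2^{-J})=\log(p+1)-\sum_{j=1}^J\log\frac{p+2^{1-j}}{p+2^{-j}}.$$
Each logarithm on the right has an argument $r\in[1,2]$. Replace it by $\sum_{l=1}^J(1-1/r)^l/l$, which has error at most $2^{-J}$, and call the result $\operatorname{Log}p$. This rational function has degree $O(M^2)$, coefficients of length polynomial in $M$, and a denominator that is positive for $p>0$. It differs from $\log p$ by at most
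$$(J+1)2^{-J}+2^{M-J}\le2^{-M}.$$

## References

1. Duffin, R. J., Peterson, E. L., and Zener, C., *Geometric Programming: Theory and Application*, Wiley, New York, 1967.
2. Passy, U., and Wilde, D. J., *Generalized Polynomial Optimization*, SIAM Journal on Applied Mathematics, Vol. 15, 1967.
3. Duffin, R. J., and Peterson, E. L., *Geometric Programming with Signomials*, Journal of Optimization Theory and Applications, Vol. 11, 1973.
4. Avriel, M., and Williams, A. C., *Complementary Geometric Programming*, SIAM Journal on Applied Mathematics, Vol. 19, 1970.
5. Duffin, R. J., *Linearizing Geometric Programs*, SIAM Review, Vol. 12, 1970.
6. Maranas, C. D., and Floudas, C. A., *Global Optimization in Generalized Geometric Programming*, Computers and Chemical Engineering, Vol. 21, 1997.
7. Chandrasekaran, V., and Shah, P., *Relative Entropy Relaxations for Signomial Optimization*, SIAM Journal on Optimization, Vol. 26, 2016.
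8. Pébay, P., Rojas, J. M., and Thompson, D. C., *Optimization and NP$_{\mathbb R}$-Completeness of Certain Fewnomials*, arXiv:0904.4060, 2009.
9. Bihan, F., Rojas, J. M., and Stella, C., *Faster Real Feasibility via Circuit Discriminants*, arXiv:0901.4400, 2009.
10. Rojas, J. M., *Counting Real Roots in Polynomial-Time for Systems Supported on Circuits*, arXiv:2012.04868, 2020.
11. Bihan, F., and Sottile, F., *New Fewnomial Upper Bounds from Gale Dual Polynomial Systems*, Moscow Mathematical Journal, Vol. 7, 2007.
12. Bihan, F., Humbert, T., and Tavenas, S., *New Bounds for the Number of Connected Components of Fewnomial Hypersurfaces*, arXiv:2208.04590, 2022.
13. Vavasis, S. A., *Approximation Algorithms for Indefinite Quadratic Programming*, Mathematical Programming, Vol. 57, 1992.
14. Dudley, R. M., *Metric Entropy of Some Classes of Sets with Differentiable Boundaries*, Journal of Approximation Theory, Vol. 10, 1974.
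15. Agrachev, A., and Lerario, A., *Systems of Quadratic Inequalities*, Proceedings of the London Mathematical Society, Vol. 105, 2012.
16. Grigoriev, D., and Pasechnik, D. V., *Polynomial-Time Computing over Quadratic Maps I: Sampling in Real Algebraic Sets*, Computational Complexity, Vol. 14, 2005.
17. Pătraşcu, M., and Williams, R., *On the Possibility of Faster SAT Algorithms*, Proceedings of the ACM-SIAM Symposium on Discrete Algorithms, 2010.
18. Pardalos, P. M., and Vavasis, S. A., *Quadratic Programming with One Negative Eigenvalue Is NP-Hard*, Journal of Global Optimization, Vol. 1, 1991.
19. Matsui, T., *NP-Hardness of Linear Multiplicative Programming and Related Problems*, Journal of Global Optimization, Vol. 9, 1996.
20. Grötschel, M., Lovász, L., and Schrijver, A., *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.
21. Spanier, E. H., *Algebraic Topology*, McGraw-Hill, New York, 1966.
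22. Renegar, J., *On the Computational Complexity and Geometry of the First-Order Theory of the Reals, Part I*, Journal of Symbolic Computation, Vol. 13, 1992.
23. Impagliazzo, R., and Paturi, R., *On the Complexity of k-SAT*, Journal of Computer and System Sciences, Vol. 62, 2001.
24. Impagliazzo, R., Paturi, R., and Zane, F., *Which Problems Have Strongly Exponential Complexity?*, Journal of Computer and System Sciences, Vol. 63, 2001.
25. Schrijver, A., *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.
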